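# LOWER BOUNDS FOR BAYES ESTIMATES UNDER METRIC RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

Le Cam bounded the rate of convergence of posterior distributions, for independent identically distributed observations, through the Hellinger metric and the prior masses of its balls. We show that his conditions on the prior cannot be weakened.

Fix a compact subset of Hilbert space, a prior, and a point of its support. The posterior is consistent there for every family whose Hellinger distance is within constant factors of the given distance if and only if the ball of radius $t$ has mass $\exp\{-o(t^{-2})\}$. Under a covering condition there is a similar criterion for each rate. If the logarithm of the mass of every small ball is of order $-t^{-r}$, the worst rate is $n^{-(2-r)/4}$ for $r<2$, and consistency can fail for $r\ge2$. Yet a Gaussian family with identical Hellinger distances has the rate $n^{-1/(2+r)}$.

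If covering numbers and prior masses grow with exponent $D$, the worst squared radius of the posterior at confidence $1-\varepsilon$ is $(\frac14+o(1))D\log(D/\varepsilon)/n$ as $D\to\infty$, uniformly in $\varepsilon\le\frac14$. The extremal examples reach this value at almost every parameter point, for infinitely many $n$. The same constant applies to maximum probability estimates with windows of moderate size.

*Key words and phrases.* Posterior distributions, Hellinger distance, metric dimension, maximum probability estimates, lower bounds.

## 1. Introduction

Let $\{p_\theta;\theta\in\Theta\}$ be a family of probability measures, and let $n$ independent observations be drawn from $p_{\theta_0}$. Put
$$\rho(s,t)=\int(dp_s\,dp_t)^{1/2},\qquad h^2=1-\rho,\qquad \beta=-\log\rho .$$
Thus $h$ is the Hellinger distance, and $\beta\sim h^2$ at small distances. Write $V(t)=\{\theta:h(\theta,\theta_0)\le t\}$. Let $\mu$ be a prior probability and $F_n$ the posterior.

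Le Cam [9, Theorem 2] proved that $F_n$ concentrates within $O(n^{-1/2})$ of $\theta_0$ when $\Theta$ is finite dimensional in a metric sense and $\mu$ meets two conditions. The first, (A4), is a doubling condition on $\mu V(t)$. The second, (A5), prevents $\mu V(an^{-1/2})$ from being exponentially small in $n$. On a compact set all this can be verified from $h$ and $\mu$, without looking at likelihood ratios.

His proof compares remote sets with a ball of radius about $n^{-1/2}$, and this appears wasteful in two ways. In dimension $D$, at confidence $1-\varepsilon$, it yields a squared radius of order $D\log(D/\varepsilon)/n$, whereas estimates built from tests achieve $[D+\log(1/\varepsilon)]/n$; see Birgé [3]. When balls have mass about $\exp(-t^{-r})$, it yields the rate $n^{-(2-r)/4}$, and nothing for $r\ge2$, whereas tests give $n^{-1/(2+r)}$.

Nonasymptotic forms of the argument are given by Le Cam [10] and Birgé [4]. Section 5 of [4] points out the difficulty of controlling the posterior under the true distribution beyond the parametric case. The usual remedy, which goes back to Schwartz [12], is to require prior mass in Kullback–Leibler neighborhoods; see [7], [13], and [8] for other conditions on likelihood ratios. Baraud and Birgé [1] keep Hellinger balls but replace the likelihood. Examples of inconsistency for particular priors are classical ([2], [12]), and [6] shows that Bayes averaging has suboptimal deviations for Kullback–Leibler loss. We know of no earlier converse to Le Cam's theorem for an arbitrary prior, nor of a proof that the factor $\log D$ is needed.

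We show that both losses are real. Section 2 contains two inequalities. Section 3 constructs an auxiliary observation which may change Hellinger distances as little as one likes, but which confines the posterior to a thin neighborhood of a prescribed set. Section 4 deduces necessary and sufficient conditions on the prior. Section 5 finds the best constant in large finite dimension, by a different construction. Section 6 treats the estimates of Weiss and Wolfowitz [15].

In all the lower bounds the prior is given and the family is unfavorable to it. We do not assert that a given family has no good prior.

## 2. Two inequalities for integrated likelihoods

All our families are separable for $h$. They are therefore dominated and have jointly measurable densities. Probabilities and expectations refer to $\theta_0$. Let $\Lambda(\theta)$ be the density with respect to $p_{\theta_0}^n$ of the absolutely continuous part of $p_\theta^n$, and put
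$$I(S)=\int_S\Lambda\,d\mu .$$
Then $EI(S)\le\mu(S)$, and $F_n(S)=I(S)/I(\Theta)$ when $I(\Theta)>0$. The definition of $F_n$ when $I(\Theta)=0$ will not matter.

The first lemma is Le Cam's comparison with a small ball, carried out in Hellinger distance instead of variation distance.

**LEMMA 1.** *Let $\nu$ be a probability carried by $V(an^{-1/2})$ and let $M=\int\Lambda\,d\nu$. Then $\frac14\le M\le\frac94$ with probability at least $1-8a^2$.*

PROOF. One has $EM\le1$. By concavity, $EM^{1/2}\ge\int\rho^n(\theta,\theta_0)\,\nu(d\theta)\ge1-a^2$. Hence $E(M^{1/2}-1)^2\le2a^2$, and Markov's inequality applies. ∎

The second lemma is also known in substance. It combines Lemma 3 of [9] with the summation of square roots used by Walker [14].

**LEMMA 2.** *Let $S$ be a Borel set on which $h(\theta,\theta_0)\ge t$. If $S$ can be covered by $N$ sets of Hellinger diameter at most $s<t$, then*
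$$E\,I(S)^{1/2}\le[N\mu(S)]^{1/2}\exp\{-n(t-s)^2\}.$$

PROOF. Divide $S$ into at most $N$ Borel pieces of diameter at most $s$, and let $C$ be a piece of positive mass. Hellinger balls are convex. Therefore every mixture of the $p_\theta$, $\theta\in C$, has affinity at most $1-(t-s)^2$ with $p_{\theta_0}$.

Under $\mu(C)^{-1}\int_Cp_\theta^n\,d\mu$, the conditional law of each observation given its predecessors is such a mixture. Integration from the last observation to the first gives
$$E\,I(C)^{1/2}\le\mu(C)^{1/2}[1-(t-s)^2]^n .$$
Add these inequalities, using subadditivity of the square root and the Cauchy–Schwarz inequality. ∎

## 3. Construction of an auxiliary observation

In this section and the next, $\Theta$ is a Borel subset of a separable Hilbert space and $\theta_0=0$ belongs to the support of $\mu$. The map $\theta\mapsto(dp_\theta/2)^{1/2}$ shows that every separable Hellinger metric is a Hilbert distance. Write $B(\theta,t)$ for the closed balls of $\Theta$ in the Hilbert norm, and $U(t)=B(0,t)$.

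Choose numbers $\sigma,\kappa>0$ and a set $Z\subset\Theta$ containing $0$. An observation will consist of two independent parts.

The first part is a standard Gaussian sequence with mean $8^{1/2}\sigma\theta$, written in an orthonormal basis. Its contribution to $\beta(s,t)$ is $\sigma^2|s-t|^2$.

For the second part, give $(0,2)$ the measure $2x\,dx$. Put $g_0=1$ and
$$g_u(x)=\min\{1,(x/u-1)_+\},\qquad 0<u\le1 .$$
We observe a Poisson process on $(0,2)$ with intensity $g_{u(\theta)}^2(x)\,2x\,dx$, where
$$u(\theta)=\min\{1,\kappa\operatorname{dist}(\theta,Z)\}.$$
This process has no points in $(0,u(\theta)]$. Its contribution to $\beta(s,t)$ is $\frac12\|g_{u(s)}-g_{u(t)}\|^2$.

The derivative of $g_u(x)$ in $u$ is $-xu^{-2}$ for $u<x<2u$, and zero outside this interval. Its squared norm is $15/2$ for every $u$. Minkowski's inequality gives $\|g_u-g_{u'}\|^2\le\frac{15}2|u-u'|^2$, and this extends to $u'=0$ by dominated convergence. Consequently
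$$\sigma^2|s-t|^2\le\beta(s,t)\le(\sigma^2+4\kappa^2)|s-t|^2 .\tag{1}$$
Call this family $\mathscr E(Z,\sigma,\kappa)$.

**PROPOSITION 1.** *Let $0<b\le n$, $y>0$ and $\omega=\kappa^{-1}(b/n)^{1/2}$. Let $Z^\omega$ be the set of points at distance less than $\omega$ from $Z$. Let $S$ and $G$ be Borel sets with $G\subset Z\cap U(T)$ and $\mu(G)>0$. Then, in $\mathscr E(Z,\sigma,\kappa)$, with probability at least $1-e^{-b}-2e^{-y}$,*
$$F_n(S)\le\frac{\mu(S\cap Z^\omega)}{\mu(G)}\exp\{(2\sigma n^{1/2}T+y^{1/2})^2\}.$$

PROOF. With probability $1-e^{-b}$, one of the $n$ Poisson processes has a point in $(0,(b/n)^{1/2}]$. On this event $\Lambda$ vanishes outside $Z^\omega$. Also $I(S\cap Z^\omega)\le e^y\mu(S\cap Z^\omega)$ with probability at least $1-e^{-y}$.

For $\theta\in G$ the Poisson part has the same law as under $\theta_0$. Thus
$$\log\Lambda(\theta)=(8n)^{1/2}\sigma\,\xi(\theta)-4n\sigma^2|\theta|^2,$$
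where $\xi$ is a centered Gaussian process with covariance $\langle s,t\rangle$. The $\mu$-average of $\xi$ over $G$ is normal with variance at most $T^2$. It is at least $-T(2y)^{1/2}$ with probability at least $1-e^{-y}$. In that case Jensen's inequality gives
$$I(G)\ge\mu(G)\exp\{-4\sigma T(ny)^{1/2}-4n\sigma^2T^2\}.\tag{2}$$
The result follows from $F_n(S)\le I(S)/I(G)$. ∎

The step (2) is the standard one of [7]. Its combination with an upper bound on prior mass, to bound posterior rates from below, is used by Castillo [5]. The new feature is that $\mu(S)$ has been replaced by $\mu(S\cap Z^\omega)$, where $Z$ is at our disposal and $\omega$ has order $n^{-1/2}$.

REMARK 1. The proof applies unchanged if $\Lambda$ is replaced by $\Lambda^\alpha$, $0<\alpha<1$. The lower bounds of the next section therefore hold for tempered posteriors as well.

## 4. Necessary and sufficient conditions on the prior

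Say that a family is *compatible* if $K^{-1}|s-t|\le h(s,t)\le K|s-t|$ for some finite $K$. For compact $\Theta$ the families of Section 3 are compatible, by (1).

The posterior is *consistent* if $F_n[U(t)]\to1$ in probability for each $t>0$. Let $\varepsilon_n\to0$, with $n\varepsilon_n^2\ge1$. We call $\varepsilon_n$ a *rate* if for each $\varepsilon>0$ there is an $M$ such that
$$\limsup_nP\{F_n[U(M\varepsilon_n)]<1-\varepsilon\}\le\varepsilon .$$
Put $R(t)=U(2t)\setminus U(t)$, and consider the following conditions.

(P) For all $a,c>0$ there is an $M$ such that, for all large $n$ and all $t\ge M\varepsilon_n$,
$$\mu R(t)\le e^{cnt^2}\mu U(an^{-1/2}).$$

(E) For all $a,c>0$ there is an $M$ such that, for all large $n$ and all $t\ge M\varepsilon_n$, the set $R(t)$ can be covered by at most $e^{cnt^2}$ sets of diameter at most $at$.

**THEOREM 1.** *Let $\Theta$ be compact.*

(a) *The posterior is consistent for every compatible family if and only if $t^2\log\mu U(t)\to0$ as $t\to0$.*

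(b) *If $\varepsilon_n$ is a rate for every compatible family, then* (P) *holds. The converse is true under* (E).

(c) *For $\varepsilon_n=n^{-1/2}$, condition* (P) *is equivalent to $\sup_{t>0}\mu U(2t)/\mu U(t)<\infty$.*

The conditions in (a) and (c) correspond to (A5) and (A4) of [9] for a fixed prior. The sufficiency statements follow Le Cam's argument. The necessity statements are the new part.

PROOF. *Sufficiency.* Consider a compatible family with constant $K$. By Lemma 1,
$$P\{I(\Theta)\ge\tfrac14\mu U(an^{-1/2})\}\ge1-8K^2a^2 .\tag{3}$$
Under the condition in (a), the bound on $I(\Theta)$ is $e^{-o(n)}$. By compactness and Lemma 2, $I[U(t)^c]$ is exponentially small with probability tending to one, for each $t>0$. Since $a$ is arbitrary, the posterior is consistent.

For (b), take $c=1/(8K^2)$ and use (E) to cover $R(t)$ by sets of diameter at most $t/(2K^2)$. Lemma 2 and (P) give
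$$E\,I[R(t)]^{1/2}\le e^{-cnt^2}[\mu U(an^{-1/2})]^{1/2},\qquad t\ge M\varepsilon_n .$$
Summation over $t=2^jM\varepsilon_n$ yields
$$E\,I[U(M\varepsilon_n)^c]^{1/2}\le[\mu U(an^{-1/2})]^{1/2}\sum_{j\ge0}\exp(-c4^jM^2).$$
Compare this with (3), taking first $a$ small and then $M$ large.

*Necessity in* (a). Suppose that $\mu U(t_k)\le\exp(-c/t_k^2)$ for some $c>0$ and some $t_k\to0$. Take $\sigma=1$ and arbitrary $\kappa,b>0$. Define $T$ by $36T^2=c\kappa^2/b$. The prior charges $U(T)$ and has no atom at $0$. Hence $G=\{s\le|\theta|\le T\}$ has positive mass for some $s>0$. Put $Z=\{0\}\cup G$ and $S=U(s/2)$.

Let $n=\lceil b/(\kappa t_k)^2\rceil$. For large $k$ one has $S\cap Z^\omega\subset U(t_k)$ and $c/t_k^2\ge18nT^2$. Proposition 1 with $y=nT^2$ gives
$$F_n[U(s/2)]\le e^{-9nT^2}/\mu(G)\tag{4}$$
with probability at least $1-e^{-b}-o(1)$. The posterior is inconsistent.

*Necessity in* (b). If (P) fails for some $a$ and $c$, there are $n_k\to\infty$ and $t_k$ such that $t_k/\varepsilon_{n_k}\to\infty$ and
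$$\mu R(t_k)>\exp(cn_kt_k^2)\,\mu U(an_k^{-1/2}).$$
Take $b=1$, $\kappa=2/a$ and $\sigma^2=c/72$. At sample size $n_k$ the number $\omega$ is $\omega_k=\frac12an_k^{-1/2}$. After passing to a subsequence we may suppose one of two things:

- $t_k$ decreases to zero and $2t_{k+1}\le\omega_k$. In this case put $s_k=t_k$.
- $\inf_it_i>0$. In this case put $s_k=\inf_it_i$.

Let $Z=\{0\}\cup\bigcup_kR(t_k)$. In both cases every point of $Z$ has norm at most $\omega_k$ or at least $s_k$. Moreover $s_k/\varepsilon_{n_k}\to\infty$, and hence $s_k/\omega_k\to\infty$. For large $k$, therefore,
$$U(s_k/2)\cap Z^{\omega_k}\subset U(an_k^{-1/2}).$$
Apply Proposition 1 with $G=R(t_k)$, $T=2t_k$ and $y=\sigma^2n_kT^2$. Since $n_kt_k^2\to\infty$, with probability at least $1-e^{-1}-o(1)$ one has
$$F_{n_k}[U(s_k/2)]\le\exp(-cn_kt_k^2/2)\to0 .$$
Thus $\varepsilon_n$ is not a rate.

*Part* (c). Doubling bounds $\mu U(2t)/\mu U(an^{-1/2})$ by a polynomial in $n^{1/2}t$, which implies (P). Conversely, use (P) with $a=c=1$, $M\ge1$ and $n=\lceil M^2/t^2\rceil$. For small $t$ it gives $\mu R(t)\le e^{M^2+1}\mu U(t)$. For the remaining $t$, the mass $\mu U(t)$ is bounded below. ∎

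REMARK 2. The proof of (4) does not use compactness, and it allows any $\kappa>0$. Let $\mu$ be Wiener measure on $L_2[0,1]$, for which $-\log\mu U(t)\sim1/(8t^2)$; see [11]. In the white noise model this conjugate prior is consistent at zero. It becomes inconsistent when one records an additional observation that increases no Hellinger distance by more than one percent.

We now consider a prior which is spread evenly over a set with exponent of entropy $r>0$. Precisely, suppose that for some $c_1,c_2>0$, all $\theta\in\Theta$ and all $t$ in some interval $(0,t_0]$,
$$c_1t^{-r}\le-\log\mu B(\theta,t)\le c_2t^{-r}.\tag{5}$$
An example is coin tossing measure on $\{0,1\}^{\mathbb N}$, with distance $(k+1)^{-1/r}$ between sequences whose common prefix has length $k$. This distance is an ultrametric, and so a Hilbert distance.

**THEOREM 2.** *Let $\Theta$ be compact and assume* (5). *Put $\varepsilon_n=n^{-(2-r)/4}$ if $r<2$ and $\varepsilon_n=1$ if $r\ge2$. For all $\kappa,b>0$ there are two families with identical Hellinger distances, satisfying* (1) *with $\sigma=1$, such that:*

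(i) *for the first, which is a Gaussian shift family, $n^{-1/(2+r)}$ is a rate;*

(ii) *for the second, there is an $\eta>0$ such that*
$$\liminf_nP\{F_n[U(\eta\varepsilon_n)]\le1/n\}\ge1-e^{-b}.$$

*If $r<2$, then $\varepsilon_n$ is a rate for every compatible family.*

PROOF. A packing argument and (5) show that $\Theta$ can be covered by $\exp\{O(t^{-r})\}$ sets of diameter $t$. For $r<2$ one has $n\varepsilon_n^2=n^{r/2}$ and $\varepsilon_n\ge n^{-1/(2+r)}$. Thus (P) and (E) hold, which proves the last assertion.

The second family will be $\mathscr E(Z,1,\kappa)$. If $r\ge2$, then $\mu U(\omega)\le\exp(-c_1/\omega^2)$ for all large $n$, and the proof of (4) gives (ii).

Let $r<2$. Put $\alpha=1-r/2$ and $c_3=3^{-r}c_1$. Choose $q\in(0,1)$ with $c_2q^r\le c_3/4$, and $K>1$ with $c_2K^{-r}<c_1$. By (5), $U(Kt)\setminus U(t)$ is nonempty for small $t$. Let $\gamma>0$ be a constant to be chosen. For $i\ge i_0$ select $\theta_i$ with
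$$\gamma q^{i\alpha}\le|\theta_i|\le K\gamma q^{i\alpha},$$
where $i_0$ is so large that this is possible and $4q^i<\gamma q^{i\alpha}$. Put
$$Z=\{0\}\cup\bigcup_{i\ge i_0}B(\theta_i,q^i).$$

For large $n$ define $j$ by $q^{j+1}\le\omega<q^j$, and let $S=U(\gamma\omega^\alpha/2)$. The $\omega$-neighborhoods of the balls with $i\le j$ do not meet $S$. For $i>j$ the neighborhood lies in $B(\theta_i,2\omega)$, and all but $O(\log n)$ of these lie in $U(3\omega)$. Hence
$$\mu(S\cap Z^\omega)\le O(\log n)\exp(-c_3\omega^{-r}).$$

Take $G=B(\theta_{j-1},q^{j-1})$. Its radius lies between $\omega/q$ and $\omega/q^2$. So $\mu(G)\ge\exp(-c_3\omega^{-r}/4)$, and $G\subset U(T)$ with $T=2K\gamma(\omega/q^2)^\alpha$. Since $n=b/(\kappa\omega)^2$,
$$nT^2=4K^2\gamma^2b\kappa^{-2}q^{-4\alpha}\,\omega^{-r}.$$
Choose $\gamma$ so that $9nT^2\le c_3\omega^{-r}/4$. Proposition 1 with $y=nT^2$ bounds $F_n(S)$ by $O(\log n)\exp(-c_3\omega^{-r}/2)$, with probability at least $1-e^{-b}-o(1)$. As $\omega^\alpha$ is a constant multiple of $\varepsilon_n$, this proves (ii).

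For the first family take the Gaussian shift with mean $(8^{1/2}\theta,\,2g_{u(\theta)}-2)$ in the direct sum of the two Hilbert spaces. Its function $\beta$ is exactly that of $\mathscr E(Z,1,\kappa)$. Put $t_n=n^{-1/(2+r)}$. The argument for (2), with $G=U(t_n)$, gives $I(\Theta)\ge\exp(-Cnt_n^2)$ with probability tending to one, for some constant $C$. Increasing $C$ if necessary, Lemma 2 gives
$$E\,I[V(Mt_n)^c]^{1/2}\le\exp\{[C-(M-1)^2]nt_n^2\}.$$
A large $M$ yields (i). ∎

## 5. The best constant in finite dimension

We return to Hellinger balls. Fix $A\ge3$. Say that a family and a prior have *dimension at most $D$ at $\theta_0$* if the following hold whenever $0<s\le t$.

(D1) $V(t)$ can be covered by at most $(At/s)^D$ sets of diameter at most $s$.

(D2) $\mu V(t)\le(At/s)^D\mu V(s)$.

We first sharpen the upper bound.

**THEOREM 3.** *Assume* (D1) *and* (D2) *with $D\ge1$. Let $0<\varepsilon\le\frac14$ and $\ell=\log(D/\varepsilon)$, and put*
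$$z=\tfrac12[(D+6)\ell]^{1/2}+C_AD^{1/2},$$
*where $C_A$ is a suitable constant depending only on $A$. For every $n$, with probability at least $1-\varepsilon$,*
$$F_n[V(\tfrac14n^{-1/2})]>0\quad\text{and}\quad F_n[V(zn^{-1/2})^c]\le\varepsilon F_n[V(\tfrac14n^{-1/2})].$$

PROOF. Let $a=\varepsilon^{1/2}/4$ and $W=V(an^{-1/2})$. By (D2), $\mu(W)>0$. By Lemma 1, $I(W)\ge\mu(W)/4$ with probability at least $1-\varepsilon/2$.

Choose an integer $j_0\ge1$ with $\sum_{j\ge j_0}2A(j+4)e^{-j^2}\le\frac14$, and put $C_A=j_0+1$. Let
$$z_j=\tfrac12[(D+6)\ell]^{1/2}+jD^{1/2},\qquad S_j=\{\theta:z_{j+1}<n^{1/2}h(\theta,\theta_0)\le z_{j+2}\}.$$
Cover $S_j$ by sets of diameter at most $(D/n)^{1/2}$. Lemma 2, (D1) and (D2) give
$$\frac{E\,I(S_j)^{1/2}}{\mu(W)^{1/2}}\le\Big(\frac{A^2z_{j+2}^2}{aD^{1/2}}\Big)^{D/2}e^{-z_j^2}=\Big(\frac{2Az_{j+2}}{D^{1/2}}\Big)^De^{D\ell/4-z_j^2}.$$
Since $\ell\ge1$, one has $z_{j+2}\le(j+4)(D\ell)^{1/2}$. Also
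$$z_j^2\ge\tfrac14(D+6)\ell+jD\ell^{1/2}+j^2D .$$
For $j\ge1$ the ratio is therefore at most $\varepsilon^{3/2}[2A(j+4)e^{-j^2}]^D$. Summing over $j\ge j_0$ gives
$$E\,I[V(zn^{-1/2})^c]^{1/2}\le\tfrac14\varepsilon^{3/2}\mu(W)^{1/2}.$$
By Markov's inequality, $I[V(zn^{-1/2})^c]\le\varepsilon\mu(W)/4$ with probability at least $1-\varepsilon/2$. ∎

To reach the constant $\frac12$, remote points must have likelihood about $\exp(-2nh^2)$. The Gaussian part of Section 3 gives only $\exp(-4nh^2)$. The next construction corrects this, and it repeats the bad configuration at all locations and scales.

**THEOREM 4.** *Let $D\ge10$ be an integer. Let $0<\kappa\le1$ and $b>0$ satisfy $\kappa D/b\ge4^8$, and put*
$$\zeta^2=\tfrac14(D-2)[\log(\kappa D/b)-7].$$
*Let $\mu$ be coin tossing measure on $\Theta=\{0,1\}^{\mathbb N}$. Put $d(s,t)=2^{-k/D}$, where $k$ is the length of the common prefix of $s$ and $t$. There is a family with*
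$$d^2\le\beta\le(1+3\kappa)d^2\tag{6}$$
*which has dimension at most $D$ at every point, and there are sets $\Theta_n\subset\Theta$, with the following properties.*

(i) *$\Theta_n$ is nonempty for all large $n$, and $\mu$-almost every point belongs to infinitely many $\Theta_n$.*

(ii) *For all large $n$ and every true value $\theta_0\in\Theta_n$, with probability at least $(1-2^{-D})(1-e^{-b})$ there is a set $C$ of Hellinger diameter at most $\frac14n^{-1/2}$ such that $F_n(C)>0$ and*
$$F_n[V(\zeta n^{-1/2})]\le2^{-D}F_n(C).$$
*On the same event, every Bayes estimate for the loss $h^2$ lies outside $V(\zeta n^{-1/2})$.*

PROOF. *The family.* Let $m$ be the largest integer with $4^m\le\kappa D/b$, so that $m\ge8$. Put
$$l=mD,\qquad L=l+D^2,\qquad J=2^{L-1},\qquad c_k=4^{-k/D}.$$
For a finite word $v$, let $|v|$ be its length and $[v]$ the set of sequences beginning with $v$. Call a word $u$ *marked* if $|u|\ge L$ and $|u|$ is congruent modulo $L$ to the number of ones among its first $L$ digits. The marked prefixes of any sequence occur at intervals of exactly $L$. There are marked words of every length $k\ge L$.

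An observation consists of independent Poisson variables of two kinds.

1. For each nonempty word $v$ there is a variable $N_v$. If $v=u0^i$ with $u$ marked and $1\le i\le L$, its mean is $(c_{|v|-1}-c_{|v|})1\{\theta\notin[v]\}$. Otherwise its mean is $(c_{|v|-1}-c_{|v|})1\{\theta\in[v]\}$.

2. For each marked word $u$, of length $k$ say, and each of the $J$ words $y$ of length $k+L$ beginning with $u1$, there is a variable $N_{u,y}$ with mean
$$\kappa c_{k+l}J^{-1}\,1\{\theta\in[u0^l]\cup[u1]\}+\kappa c_{k+L}\,1\{\theta\in[y]\}.\tag{7}$$

*The metric.* A Poisson variable with means $\lambda$ and $\lambda'$ contributes $\frac12(\lambda^{1/2}-\lambda'^{1/2})^2\le\frac12|\lambda-\lambda'|$ to $\beta$. Let $s$ and $t$ have a common prefix of length exactly $k$. For each $j>k$, two cylinders of length $j$ contain exactly one of them. The variables of the first kind thus contribute $\sum_{j>k}(c_{j-1}-c_j)=c_k=d^2(s,t)$.

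The first term of (7) can differ at $s$ and $t$ only if $u$ is a prefix of one of them and $|u|+l>k$. The second can differ only if $y$ is a prefix of one of them and $|u|+L>k$. Summing four geometric series bounds the contribution of the second kind by $2\kappa c_k/(1-c_L)\le3\kappa c_k$. This proves (6).

Since $d\le1$, it follows that $0.79d\le h\le2d$. A $d$-ball of radius $t\le1$ is a cylinder of $d$-diameter at most $t$, and its mass lies between $t^D/2$ and $t^D$. For $s\le1$, both the covering number in (D1) and the ratio of masses in (D2) are therefore at most $2(2t/0.79s)^D\le(3t/s)^D$. For $s>1$ the conditions are trivial.

*The sets $\Theta_n$.* Put $x=\frac14D(m-4)\log4$, and let $k=k(n)$ be the least nonnegative integer with $nc_k\le x$. For large $n$ one has $k\ge L$ and $nc_k>4^{-1/D}x\ge D$. The definition of $m$ gives, for large $n$,
$$n\kappa c_{k+l}\ge b,\qquad 4nc_{k+L}\le2^{-D}/16,\qquad n(1-e^{-c_k})>(1-2/D)x>\zeta^2.\tag{8}$$
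Let $\Theta_n$ be the union of the cylinders $[u0^L]$ with $u$ marked and $|u|=k(n)$. It is nonempty for large $n$, and every large integer is a value of $k(n)$. By the Borel–Cantelli lemma, almost every sequence has infinitely many marked prefixes followed by $L$ zeros. This proves (i).

*The posterior.* Let $\theta_0\in[u0^L]$, with $u$ marked and $|u|=k=k(n)$. Put $W=[u0^l]$ and $G=[u1]$. By sufficiency we may add the $n$ observations, which multiplies all means by $n$.

By (8), with probability at least $1-e^{-b}$ some $N_{u,y}$ is positive. Suppose this happens, take the first such $y$, and put $C=[y]$. By (7), $\Lambda$ vanishes outside $W\cup G$. By (6) and (8), the diameter of $C$ is at most $\frac14n^{-1/2}$.

The variables whose laws depend on $\theta\in[u]$ form two independent groups. The first consists of the $N_v$ with $v$ extending $u$ and $k<|v|\le k+L$, together with the $J$ variables of the second kind attached to $u$. The second consists of the $N_v$ with $v$ extending $u$ and $|v|>k+L$, together with the variables attached to marked proper extensions of $u$. Accordingly $\Lambda=\Lambda_1\Lambda_2$ on $[u]$.

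Under $\theta_0$ every $N_v$ in the first group has mean zero. These variables contribute a factor at most one on $W$, and the factor $\exp\{-2n(c_k-c_{k+L})\}$ on $G$. The variables attached to $u$ contribute the factor one on $W$, and on $C$ the factor
$$\exp(-n\kappa c_{k+L})\,(1+4^{-D}J)^{N_{u,y}}.$$
Therefore $\Lambda_1\le1$ on $W$, and $\Lambda_1\ge e^{-2x}4^{-D}J$ on $C$.

By the computation used for (6), the second group contributes at most $4c_{k+L}$ to $\beta(s,t)$ for any $s,t\in[u]$. Condition on the first group. Apply Lemma 1 to the second group twice, with the normalized restrictions of $\mu$ to $W$ and to $C$. By (8), with conditional probability at least $1-2^{-D}$,
$$I(W)\le\tfrac94\mu(W),\qquad I(C)\ge\tfrac14e^{-2x}4^{-D}J\mu(C).$$
Now $J\mu(C)=2^{l-1}\mu(W)$ and $e^{-2x}=2^{-l}16^D$. Hence $I(C)\ge4^D\mu(W)/8$, and
$$F_n(G^c)=F_n(W)\le18\cdot4^{-D}F_n(C)\le2^{-D}F_n(C).$$
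By (6) and (8), $G$ does not meet $V(\zeta n^{-1/2})$. This proves the first assertion of (ii).

*The Bayes estimate.* A point outside $G$ has posterior risk at least $(1-2^{-D})(1-e^{-c_k})$. For $s,t\in G$ one has $\beta(s,t)\le c_{k+1}+4c_{k+L}$, since the first term of (7) for the word $u$ is constant on $G$. For $s\in G$ and $t\in W$ one has $\beta(s,t)\le4c_k$. So every point of $G$ has posterior risk at most $c_k(4^{-1/D}+5\cdot2^{-D})$. For $D\ge10$ one has $4^{-1/D}+6\cdot2^{-D}<1$. Since $c_{k(n)}\to0$, every minimizer lies in $G$ when $n$ is large. ∎

Let $z(D,\varepsilon)$ be the infimum of the numbers $z$ such that
$$\limsup_nP\{F_n[V(zn^{-1/2})]<1-\varepsilon\}\le\varepsilon$$
for all families and priors of dimension at most $D$ at $\theta_0$. It is the best constant in the conclusion of Le Cam's Theorem 2 over this class.

**COROLLARY.** *Let $D\ge10$ be an integer, $0<\varepsilon\le\frac14$ and $D/\varepsilon\ge2^{17}$. With $\ell=\log(D/\varepsilon)$,*
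$$\tfrac12[(D-2)(\ell-8)]^{1/2}\le z(D,\varepsilon)\le\tfrac12[(D+6)\ell]^{1/2}+C_AD^{1/2}.$$
*In particular $z^2(D,\varepsilon)\sim\frac14D\log(D/\varepsilon)$ as $D\to\infty$, uniformly in $\varepsilon\le\frac14$.*

PROOF. The upper bound is Theorem 3. For the lower bound use Theorem 4 with $\kappa=1$ and $b=2\varepsilon$, at a point belonging to infinitely many $\Theta_n$. Note that $(1-2^{-D})(1-e^{-2\varepsilon})>\varepsilon$. ∎

REMARK 3. Take $b=\log D$ and any fixed $\kappa$. Theorem 4 gives a family in which the Bayes estimates $\hat\theta_n$ satisfy
$$\limsup_n\,nE_\theta h^2(\hat\theta_n,\theta)\ge(\tfrac14-o(1))D\log D$$
for $\mu$-almost every $\theta$, where $o(1)$ refers to $D\to\infty$. The maximum over $\theta$ of $nE_\theta h^2(\hat\theta_n,\theta)$ obeys the same bound for every large $n$.

REMARK 4. The logarithm also occurs for the uniform prior on the unit ball of $R^D$, although there we obtain only the constant $\frac18$, at one point. Fix $\kappa>0$ and $0<\gamma<\frac18$. Put $z^2=\gamma D\log D$, $b=y=\log D$, $a=b^{1/2}/\kappa$ and $z'=z+2a$. Let
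$$G_k=\{\theta:z'\le n_k^{1/2}|\theta|\le2^{1/D}z'\},\qquad Z=\{0\}\cup\bigcup_kG_k,$$
where $n_k$ increases so fast that $G_{k+1}\subset U(an_k^{-1/2})$. In $\mathscr E(Z,1,\kappa)$, for large $k$, Proposition 1 gives with probability at least $1-3/D$
$$F_{n_k}[U(zn_k^{-1/2})]\le(2a/z')^D\exp\{(2^{1+1/D}z'+y^{1/2})^2\}=\exp\{(4\gamma-\tfrac12+o(1))D\log D\}.$$
This tends to zero as $D\to\infty$.

## 6. Estimates that maximize the mass of a window

For each $\theta$ let $S_n(\theta)$ be a Borel set lying between the closed Hellinger balls with center $\theta$ and radii $\frac14n^{-1/2}$ and $\tau n^{-1/2}$. Consider estimates $T_n$ such that
$$F_n[S_n(T_n)]\ge\tfrac12\sup_\theta F_n[S_n(\theta)].$$
For a probability $\mu$ and such windows, these include the maximum probability estimates of [15] in the form studied in [9, Section 5].

One might hope that a small window would overlook remote posterior mass which is spread thinly. The second term of (7) was included to prevent this. It puts a peak of the likelihood on the set $C$.

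**PROPOSITION 2.** *Under the assumptions of Theorem* 3, *one has $n^{1/2}h(T_n,\theta_0)\le z+\tau$ with probability at least $1-\varepsilon$. On the event of Theorem* 4(ii), *one has $n^{1/2}h(T_n,\theta_0)>\zeta-\tau$, whatever the choice of the windows.*

PROOF. On the event of Theorem 3, comparison with the window $S_n(\theta_0)$ gives
$$F_n[S_n(T_n)]\ge\tfrac12F_n[V(\tfrac14n^{-1/2})]>F_n[V(zn^{-1/2})^c].$$
Hence $S_n(T_n)$ meets $V(zn^{-1/2})$.

On the event of Theorem 4(ii), the window of any point of $C$ contains $C$. Thus
$$F_n[S_n(T_n)]\ge\tfrac12F_n(C)>F_n[V(\zeta n^{-1/2})],$$
and $S_n(T_n)$ meets the complement of $V(\zeta n^{-1/2})$. Both assertions follow from the triangle inequality. ∎

If $\tau^2=o(D\log D)$, the worst value of $nh^2(T_n,\theta_0)$ at confidence $1-\varepsilon$ is therefore again asymptotic to $\frac14D\log(D/\varepsilon)$.
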